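\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Exmpl}{Example}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\gM}{\mathfrak{M}}
\newcommand{\SlS}{\mathsf{S}}
\newcommand{\SlT}{\mathsf{T}}
\newcommand{\Bx}{\mathsf{Box}}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\cnv}[1]{{#1}^{\smile}}

\title{On the Arity of Graph Labels over Finite Ordered Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph language of Veloso and Veloso allows slices with any number of nodes, but
complements only binary relations. We show that it cannot express ``any three points have a
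common successor'' over finite models, even with a linear order or any other built-in
relations. More generally, for each $k\ge 2$, labels of arity at most $k+1$ express strictly
more than labels of arity at most $k$ over such models. The proof rests on a nearly optimal
lower bound for constant-depth circuits in which an entire disjunction of bounded-size
conjunctions counts as a single gate.
\end{abstract}

\section{Introduction}\label{sec:intro}

We show that built-in relations do not make graph labels as expressive as first-order logic
over finite models, and that each increase in the arity of labels adds expressive power.

Veloso and Veloso~\cite{VV12} reason about binary relations by means of \emph{slices}:
finite patterns of nodes and labeled arcs, with two distinguished nodes. A slice, or its
complement, may in turn label an arc. The resulting language has no bound on the number of
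variables, as a slice may have any number of nodes. Its only restriction is that whatever is
complemented is a binary relation. Their later calculus~\cite{VV13} admits slices of every
arity and covers all of first-order logic.

Symmetry arguments separate the two languages over unrestricted models
(Example~\ref{ex:sym}). A finite model with a linear order, however, has no symmetry, and
each of its elements is definable by a relational term. So it is natural to ask whether binary
labels suffice for first-order logic over finite ordered models, possibly with the help of
arithmetic.

For relational terms, which correspond to three-variable logic~\cite{TG87}, the answer is
negative by Rossman's theorem~\cite{Ros08}: no fixed number of variables suffices to detect
cliques of every fixed size, whatever the built-in relations. This does not settle the matter
for graphs, because a clique is a single slice. Lower bounds on the size of constant-depth
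circuits~\cite{Ama10,CLSS26,Chu26} do not settle it either: over $n$ elements, a slice with
$v$ nodes translates to about $n^v$ gates, and $v$ is arbitrary.

Write $\G_k$ for the labels built with arities at most $k$, so that the language
of~\cite{VV12} corresponds to $\G_2$. We prove the following for every $k\ge2$.
\begin{itemize}
\item The property ``any $k+1$ points have a common successor'' is expressible in
$\G_{k+1}$, but not in $\G_k$, over finite models with arbitrary built-in relations
(Theorem~\ref{thm:hier}). As $\G_k$ contains $(k+1)$-variable logic, this strengthens the
variable hierarchy theorem for ordered models.
\item For an inclusion stating that a product of sets is contained in the relation of a
positive slice, we determine exactly when it is expressible in $\G_k$. Built-in relations make
no difference to the answer (Theorem~\ref{thm:class}).
\end{itemize}
Both results come from a circuit bound (Theorem~\ref{thm:gates}). For fixed $\ell\ge 2$,
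deciding in constant depth whether any $\ell$ rows of an $n\times n$ Boolean matrix share a
$1$ takes $n^\ell/(\log n)^{O(1)}$ gates, even if each gate may be a disjunction of
arbitrarily many conjunctions of bounded size.

Section~\ref{sec:mot} presents the ideas through examples. Section~\ref{sec:lang} fixes the
language and translates labels to circuits. Section~\ref{sec:gates} proves the circuit bound,
which Section~\ref{sec:arity} applies to labels. Section~\ref{sec:concl} compares the results
with earlier work.

\section{Motivation: symmetry and first witnesses}\label{sec:mot}

We begin with three examples. They are not used in the proofs.

\begin{Exmpl}\label{ex:com}
Let $\Com_\ell$ be the property
$\forall x_1\dots\forall x_\ell\,\exists y\,(r(x_1,y)\wedge\dots\wedge r(x_\ell,y))$.
Then $\Com_2$ is the inclusion $\top\sqsubseteq r;\cnv r$. For $\Com_3$, one would like to
complement the pattern
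\[
\begin{array}{ccccc}
 & & x_2 & & \\
 & & \phantom{\scriptstyle r}\downarrow{\scriptstyle r} & & \\
x_1 & \stackrel{r}{\longrightarrow} & y & \stackrel{r}{\longleftarrow} & x_3
\end{array}
\]
with $x_1,x_2,x_3$ all distinguished. The question is whether some nesting of binary slices,
of any size, can have the same effect.
\end{Exmpl}

\begin{Exmpl}\label{ex:sym}
Consider two undirected graphs: the countable random graph, and the graph on the non-zero
vectors of a symplectic space of countably infinite dimension over $\mathbb F_2$, with two
vectors adjacent iff their product is $1$. Each contains every finite graph as an induced
subgraph. Each has three orbits on pairs: equal, adjacent, and distinct but non-adjacent. By
induction, a binary label denotes the same union of orbits in both, since a satisfying
assignment has a finite image, which can be copied to the other graph. The first graph has
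$\Com_3$. The second does not, as $a$, $b$ and $a+b$ have no common neighbor.
\end{Exmpl}

In a finite ordered model, every pair is an orbit by itself, so we need a different argument.

\begin{Exmpl}\label{ex:first}
Take a random relation $r$ on $n$ points. Choose its density so that any three points have
many common successors, while any $t$ points have few common predecessors, for a suitable
constant $t$. Given a triple $a,a',a''$, delete the arrows from $a$ to the common successors
of the triple. This destroys $\Com_3$.

Can the deletion remove a pair $(a,c)$ from $r;\cnv r$? If it does, then in particular the
arrows from $a$ to the \emph{first} $t$ common successors of $a$ and $c$ are deleted. So
$a'$ and $a''$ are among the few common predecessors of these $t$ points. Each pair is thus
affected by few triples. There are far more triples than pairs, so most triples affect no pair.
\end{Exmpl}

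For nested labels, values do change, and complementation lets witnesses appear as well as
disappear. We will show that, for some triple, every value computed by the label depends on
the deleted arrows as a polynomial of low degree, whereas $\Com_3$ does not.

\section{Graph Language}\label{sec:lang}

We now recall labels of arbitrary arity (in~\ref{sub:syn}) and translate them to Boolean
circuits (in~\ref{sub:net}). We write $[n]$ for $\{1,\dots,n\}$ and take logarithms to
base~$2$.

\subsection{Syntax and semantics}\label{sub:syn}

The syntax is that of~\cite{VV12}, with the lists of distinguished nodes of~\cite{VV13}.
\begin{description}
\item[(L)] Relation names and the constants $\bot$, $\top$, $\mathbb I$ and $\mathbb D$ are
binary \emph{labels}. If $L$ and $K$ are binary labels, so are $\cnv L$, $L\sqcap K$,
$L\sqcup K$, $L;K$ and $L\dagger K$. An $m$-ary slice or graph is an $m$-ary label, and so is
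the complement $\overline L$ of an $m$-ary label $L$.
\item[(a)] An \emph{arc} over a set $N$ of nodes is a pair $L/\vec u$, with $L$ an $m$-ary
label and $\vec u\in N^m$.
\item[(S)] An $m$-ary \emph{slice} $\langle N,A:\vec x\rangle$ has a finite set $N$ of nodes,
a finite set $A$ of arcs over $N$ and a distinguished list $\vec x\in N^m$. We allow $m=0$.
\item[(G)] An $m$-ary \emph{graph} is a finite set of $m$-ary slices.
\end{description}

A \emph{model} $\gM$ has a non-empty universe $M$ and a binary relation on $M$ for each name.
An $m$-ary label $L$ denotes a relation $[L]_\gM\subseteq M^m$. The constants denote the
empty, full, identity and diversity relations. The operations denote transposition,
intersection, union, relative product, relative sum and complement. An assignment
$\gamma:N\to M$ \emph{satisfies} an arc $L/\vec u$ iff $\gamma(\vec u)\in[L]_\gM$. A slice
denotes the set of tuples $\gamma(\vec x)$ such that $\gamma$ satisfies all its arcs, and a
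graph denotes the union of the relations of its slices. An \emph{inclusion} $L\sqsubseteq K$
between labels of the same arity holds iff $[L]_\gM\subseteq[K]_\gM$.

For $k\ge2$, let $\G_k$ be the set of labels $L$ such that $L$ and all the labels occurring in
it have arity at most $k$. A label $L$ \emph{expresses} a property over a class of models iff
the models of the class having the property are exactly those with $[L]_\gM=\emptyset$.
By using $0$-ary slices and graphs, one sees that the properties expressible in $\G_k$ are
closed under Boolean combinations and comprise the inclusions between labels of $\G_k$.
The labels of~\cite{VV12} are those built with arity exactly $2$. They express the same
properties as $\G_2$, since one can pad a shorter distinguished list with isolated nodes.

\begin{Rem}\label{rem:fo}
A first-order sentence with $k+1$ variables is expressible in $\G_k$. Indeed, write it without
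universal quantifiers. A subformula $\exists y\,\psi$ has at most $k$ free variables. Put
$\psi$ in disjunctive normal form over its atoms and its maximal quantified subformulas; by
induction, each disjunct gives a slice. In the same way, every first-order formula with two
free variables is equivalent to a binary label in some $\G_k$.
\end{Rem}

\subsection{Built-in relations and networks}\label{sub:net}

A \emph{background} declares some names to be \emph{built-in} and fixes their relations on
$[n]$, for every $n$, in an arbitrary way. The linear order and the bit predicate are examples.
The \emph{finite models with this background} are the models with universe $[n]$, for some
$n$, that interpret the built-in names as prescribed.\footnote{One may also admit built-in
relations of any arity as arc labels, exempt from the bound $k$. They become constants in
Lemma~\ref{lem:trans}, so the proofs are unaffected.} We identify any other finite universe
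with some $[n]$ by a fixed bijection.

A \emph{$w$-network} over a finite set of Boolean inputs is a finite sequence of gates,
built as follows.
\begin{itemize}
\item A \emph{literal} is an input, an earlier gate, or the negation of one of these.
\item A \emph{test} is a set of at most $w$ literals, read as their conjunction.
\item A \emph{gate} is a list of distinct tests, read as their disjunction.
\end{itemize}
The empty test has value $1$ and the empty gate has value $0$. The output is the last gate.
Inputs have depth $0$, and the depth of a gate is one more than the largest depth of an input
or gate occurring in it ($1$ if there is none). The \emph{depth} of a network is the largest
depth of its gates. Its \emph{size} is the number of gates: \emph{tests are not counted}.

\begin{Lem}\label{lem:trans}
For each $L\in\G_k$ there are constants $c,w,h$ such that, for every finite universe $M$, some
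$w$-network of depth at most $h$ and size at most $c|M|^k$ decides whether
$[L]_\gM=\emptyset$. Its inputs are the facts $r(a,b)$, for $a,b\in M$ and $r$ a name in $L$.
\end{Lem}
\begin{proof}
First replace each $K\dagger K'$ by $\overline{\overline K;\overline{K'}}$. For each label $K$
occurring in $L$ (including $L$), of arity $m\le k$, and each $\vec a\in M^m$, use one gate for
the statement $\vec a\in[K]_\gM$. For a slice, the gate has a test for each assignment sending
the distinguished list to $\vec a$, with a literal for each arc. For a relative product, it has
a test for each middle element. Names, constants, graphs and the other operations are
immediate. Two more gates form the disjunction of the gates of $L$ and negate it.
\end{proof}

Replacing inputs by constants or by other inputs does not increase $w$, the depth or the size.
In particular, built-in relations cost nothing.

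\section{Counting Gates}\label{sec:gates}

We now bound the size of networks from below. We introduce critical sets and show that their
absence forces low degree (in~\ref{sub:crit}). We then show that critical sets are scarce
(in~\ref{sub:few}) and that a network for $\Com_\ell$ needs many of them (in~\ref{sub:del}).

\subsection{Critical sets}\label{sub:crit}

Let $E$ be the set of inputs, and identify a valuation with the set $X\subseteq E$ of its true
inputs.

For $Y\subseteq E$, each function $F:2^Y\to\mathbb Z$ has a unique expansion
\[
F(B)=\sum_{Z\subseteq B}c_Z,\qquad\mbox{where }\
c_Z=\sum_{B\subseteq Z}(-1)^{|Z\setminus B|}F(B).
\]
This is the multilinear polynomial for $F$ in the variables $z_e$, where $z_e=1$ if $e\in B$
and $z_e=0$ otherwise. We say that $F$ has \emph{degree at most $R$} iff $c_Z=0$ whenever
$|Z|>R$. The degree of a product is at most the sum of the degrees. The formula for $c_Z$
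gives the next remark.

\begin{Rem}\label{rem:ball}
A function of degree at most $R$ that vanishes on all sets of size at most $R$ vanishes
everywhere.
\end{Rem}

Consider a function $\varphi$ on $2^E$ and a valuation $X$. For each value $i$ and each
$B\subseteq X$, let $f_i(B)$ be $1$ if $\varphi(X\setminus B)=i$, and $0$ otherwise. Call
$Z\subseteq X$ \emph{critical for $\varphi$ at $X$} iff some $f_i$ has a non-zero coefficient
$c_Z$. This depends only on the values $\varphi(X\setminus B)$ for $B\subseteq Z$. Let
$\crit_R(\varphi,X)$ be the number of critical sets of size at most $R$.

For a gate $g$ with tests $\tau_1,\dots,\tau_m$, the \emph{first witness} $\first_g(X)$ is the
least $i$ such that $\tau_i$ is true at $X$, or $0$ if there is none. The next lemma passes
from small deletions, observed through first witnesses, to deletions of any size.

\begin{Lem}[Propagation]\label{lem:prop}
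Consider a $w$-network, sets $Y\subseteq X\subseteq E$, an integer $t\ge1$ and $R=(w+1)t$.
Suppose that no $Z\subseteq Y$ with $t<|Z|\le R$ is critical at $X$ for the first witness of
any gate. Then, for every gate $g$, the function $B\mapsto g(X\setminus B)$ on $2^Y$ has degree
at most $t$.
\end{Lem}
\begin{proof}
We regard inputs, tests and gates as functions of $B\subseteq Y$, and argue by induction along
the network. Inputs have degree at most $1$. Consider a gate $g$ with tests
$\tau_1,\dots,\tau_m$. Its literals have degree at most $t$, so each $\tau_i$ has degree at
most $wt$. The indicators $f_0,\dots,f_m$ of the values of $\first_g$ satisfy
\[
\sum_{i=0}^m f_i=1,\qquad f_0\,\tau_i=0,\qquad f_i\,(1-\tau_i)=0\qquad(1\le i\le m).
\]
Let $P_i$ be the polynomial obtained from $f_i$ by dropping the monomials of degree above
$t$. By hypothesis, $P_i(B)=f_i(B)$ whenever $|B|\le R$. So the identities
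\[
\sum_{i=0}^m P_i=1,\qquad P_0\,\tau_i=0,\qquad P_i\,(1-\tau_i)=0\qquad(1\le i\le m)
\]
hold for $|B|\le R$. They have degree at most $R$, so they hold for all $B\subseteq Y$, by
Remark~\ref{rem:ball}.

Take any $B\subseteq Y$. If some $\tau_i(B)=1$, the second identity gives $P_0(B)=0$.
Otherwise, the third gives $P_i(B)=0$ for all $i\ge1$, and then the first gives $P_0(B)=1$.
Thus $g=1-P_0$.
\end{proof}

\subsection{Scarcity of critical sets}\label{sub:few}

We count critical sets first for decision trees and then for networks.

\begin{Lem}\label{lem:tree}
If $\varphi$ has a decision tree of depth at most $K$, then
$\crit_R(\varphi,X)\le(2K+1)^R$ for every $X$.
\end{Lem}
\begin{proof}
We may assume that no branch queries an input twice. Consider a branch followed by some
valuation $X\setminus B$. Let $F$ and $F'$ be the sets of elements of $X$ that it finds false
and true, respectively. As a function of $B\subseteq X$, the indicator of following this branch
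is $\prod_{e\in F}z_e\prod_{e\in F'}(1-z_e)$. Each $f_i$ is a sum of such products. So, for each
critical $Z$, there is such a branch with $F\subseteq Z\subseteq F\cup F'$.

Encode $Z$ by the positions of its elements along this branch, each with a bit telling whether
the element is in $F$. The code determines the branch: answer as in $X$, except at the
positions marked for $F$. It therefore determines $Z$. There are at most $(2K+1)^R$ codes with
at most $R$ entries.
\end{proof}

A \emph{$q$-restriction} treats the inputs independently: each is left free with probability
$q$, and otherwise receives a uniformly random Boolean value. We use H{\aa}stad's switching
lemma~\cite{Has86} in the following form~\cite[Section~4.4]{OD14}.
\begin{quote}
If $F$ has a disjunctive normal form with at most $K$ literals in each conjunction, then the
probability that $F$, under a $q$-restriction, has decision-tree depth at least $j$ is at most
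$(5qK)^j$.
\end{quote}

\begin{Lem}[Scarcity]\label{lem:few}
Fix $\ell,h\ge1$ and $w\ge2$. The following holds for all sufficiently large $n$. Consider a
$w$-network with at most $n^2$ inputs, size at most $n^\ell$ and depth at most $h$. Let
$1\le R\le\log n$ be an integer, and let $X$ contain each input independently with probability
$p\le1/2$. Then, for each gate $g$,
\[
\mathbb E\,\crit_R(\first_g,X)\le(\log n)^{(2h+6)R}.
\]
\end{Lem}
\begin{proof}
Let $\varphi=\first_g$ and let $\tau_1,\dots,\tau_m$ be the tests of $g$. They are distinct, so
$m\le(2n^2+2n^\ell+1)^w$.

\emph{Computing the first witness.} Add the gates $\pi_i=\tau_1\vee\dots\vee\tau_i$ for
$0\le i\le m$. For $i\ge1$, we have $\varphi=i$ iff $\pi_i\wedge\neg\pi_{i-1}$ holds. So each of
the $\lambda=\lceil\log(m+1)\rceil$ binary digits of $\varphi$ takes one more gate. The enlarged
$w$-network has depth at most $h+1$ and size $s'=n^{O(1)}$. Put
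\[
D=\lceil\log s'+R\log(n^2+1)\rceil,\qquad q=\frac1{10wD},\qquad Q=q^{h+1}.
\]
Then $D=O(\log^2n)$ and $\lambda=O(\log n)$, with constants depending only on $\ell$ and $w$.

\emph{Removing the bias.} Choose $U\subseteq E$ by taking each input independently with
probability $2p$, and let $X$ be a uniformly random subset of $U$. This gives $X$ the required
distribution. It suffices to prove the bound for each fixed $U$, with the inputs outside $U$
set to $0$.

\emph{Switching.} Apply $h+1$ successive $q$-restrictions to $U$; together they form a
$Q$-restriction. Suppose that, after $j-1$ of them, all gates of depth less than $j$ have
decision trees of depth at most $D$. A gate of depth $j$ then has a disjunctive normal form
with at most $wD$ literals in each conjunction. After the next restriction, it has a decision
tree of depth at most $D$, except with probability at most $(5qwD)^D=2^{-D}$. Hence, except with
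probability at most $s'2^{-D}$, all gates end up with such trees. In that case, reading the
digits in turn gives a decision tree of depth at most $\lambda D$ for the restriction of
$\varphi$.

\emph{Counting.} Choose $V\subseteq U$ independently of $X$, taking each element independently
with probability $Q$. Let $\rho$ leave $V$ free and fix the other inputs as in $X$. Then $\rho$
is a $Q$-restriction on $U$. A set $Z\subseteq X\cap V$ is critical for $\varphi$ at $X$ iff it
is critical for $\varphi|_\rho$ at $X\cap V$. For fixed $X$, a critical set of size at most $R$
lies within $V$ with probability at least $Q^R$. Use Lemma~\ref{lem:tree} when the switching
succeeds, and the trivial bound $(n^2+1)^R$ when it fails:
\[
Q^R\,\mathbb E\,\crit_R(\varphi,X)\le\mathbb E\,\crit_R(\varphi|_\rho,X\cap V)
\le(2\lambda D+1)^R+s'2^{-D}(n^2+1)^R .
\]
The last summand is at most $1$. Therefore
$\mathbb E\,\crit_R(\varphi,X)\le\bigl(2(10wD)^{h+1}(2\lambda D+1)\bigr)^R$, and the base of this
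power is $O((\log n)^{2h+5})$.
\end{proof}

\subsection{Deleting common successors}\label{sub:del}

We now take $E=[n]\times[d]$, so that a valuation $X$ is a Boolean matrix. Column $b$ is
\emph{common} to a set $J$ of rows iff $J\times\{b\}\subseteq X$; rows common to a set of columns
are defined in the same way. The matrix has $\Com_\ell$ iff any $\ell$ rows have a common
column. When $n\ge\ell$, it does not matter whether the rows are required to be distinct. For
$d=n$, this is the property of Example~\ref{ex:com}.

\begin{Thrm}[Gates]\label{thm:gates}
Fix $\ell\ge2$ and $w,h\ge1$. There is a constant $C$ such that, for all sufficiently large $n$
and all $d$ with $\log^4n\le d\le n$, every $w$-network of depth at most $h$ deciding
$\Com_\ell$ on $n\times d$ matrices has size at least
\[
n^{\,\ell-C\log\log n/\log d}.
\]
For $d=n$, this bound is $n^\ell/(\log n)^C$.
\end{Thrm}
\begin{proof}
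We may assume that $w\ge2$ and that the size $s$ is at most $n^\ell$. Put
\[
p=d^{-1/(2\ell)},\qquad t=\Bigl\lceil\frac{2\ell\log n}{\log d}\Bigr\rceil,\qquad
R=(w+1)t,\qquad u=\lceil\log^2n\rceil .
\]
Then $p^t\le1/n$. As $d\ge\log^4n$, for large $n$ we have $p\le1/2$ and $R\le\log n$. Let $X$
contain each entry independently with probability $p$, and consider three conditions.
\begin{enumerate}
\item \emph{Any $\ell$ distinct rows have more than $R$ common columns.} The number of common
columns is binomial, with mean $\sqrt d\ge\log^2n$. By Chernoff's bound, it is less than
$\sqrt d/2$ with probability at most $e^{-\sqrt d/8}$. Since $\sqrt d/2>R$, the condition fails
with probability at most $n^\ell e^{-\sqrt d/8}=o(1)$.
\item \emph{Any $t$ distinct columns have fewer than $u$ common rows.} For given columns, this
fails with probability at most $\binom nu p^{tu}\le1/u!$. There are at most $n^t\le2^u$ choices
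of columns, and $2^u/u!=o(1)$.
\item \emph{We have $\sum_g\crit_R(\first_g,X)\le2s(\log n)^{(2h+6)R}$.} By Lemma~\ref{lem:few}
and Markov's inequality, this fails with probability at most $1/2$.
\end{enumerate}
Fix a matrix $X$ satisfying all three. For each set $J$ of $\ell$ rows, let
\[
Y_J=\{(\min J,\,b): b\mbox{ is a column common to }J\}\subseteq X .
\]

We claim that each $Y_J$ contains a set $Z$, with $t<|Z|\le R$, that is critical at $X$ for the
first witness of some gate. Suppose not. By Lemma~\ref{lem:prop}, the output at $X\setminus B$
has degree at most $t$ as a function of $B\subseteq Y_J$. Deleting at most $R$ entries removes at
most $R$ common columns from any set of rows. So, by condition~1, the output is $1$ whenever
$|B|\le R$. By Remark~\ref{rem:ball}, it is also $1$ for $B=Y_J$. But the rows in $J$ have no
common column in $X\setminus Y_J$. This contradiction proves the claim.

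Such a set $Z$ lies in one row, so it involves more than $t$ columns. Whenever
$Z\subseteq Y_{J'}$, every row in $J'$ is common to these columns. By condition~2, this happens
for at most $u^\ell$ sets $J'$. Condition~3 now gives
\[
\binom n\ell\le2s\,(\log n)^{(2h+6)R}\,u^\ell .
\]
So $s\ge n^\ell/(\log n)^{C't}$, with $C'$ depending only on $\ell$, $w$ and $h$. Finally,
$t\le(2\ell+1)\log n/\log d$, since $d\le n$. Take $C=(2\ell+1)C'$.
\end{proof}

An $\ell$-network of depth $3$ and size $n^\ell+2$ decides $\Com_\ell$, with a gate for each
tuple of rows. So, for $d=n$, $w\ge\ell$ and $h\ge3$, the bound is optimal up to the
polylogarithmic factor.

\section{Arities}\label{sec:arity}

We now return to labels. We separate the arities (in~\ref{sub:hier}) and then find the arity
needed for each member of a family of inclusions (in~\ref{sub:class}).

\subsection{The hierarchy}\label{sub:hier}

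\begin{Thrm}[Hierarchy]\label{thm:hier}
Consider $k\ge2$.
\begin{description}
\item[(Upper)] Some label of $\G_{k+1}$ expresses $\Com_{k+1}$ over all models.
\item[(Lower)] No label of $\G_k$ expresses $\Com_{k+1}$ over the finite models with any given
background. In fact, each label of $\G_k$ fails to do so on every sufficiently large finite
universe.
\end{description}
\end{Thrm}
\begin{proof}
Let $\vec x=x_1\dots x_{k+1}$, and let $\SlT$ be the slice with nodes $x_1,\dots,x_{k+1},y$, arcs
$r/x_iy$ and distinguished list $\vec x$. The $0$-ary slice with nodes $x_1,\dots,x_{k+1}$ and
single arc $\overline\SlT/\vec x$ expresses $\Com_{k+1}$.

Suppose that $L\in\G_k$ expresses $\Com_{k+1}$ on the universe $[n]$. Fix the relations of all
names other than $r$, following the background. By Lemma~\ref{lem:trans}, a $w$-network of depth
at most $h$ and size at most $cn^k$ decides $\Com_{k+1}$ on $n\times n$ matrices, where $c,w,h$
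depend only on $L$. For large $n$, this contradicts Theorem~\ref{thm:gates}.
\end{proof}

In particular, no Boolean combination of inclusions in the language of~\cite{VV12} defines
$\Com_3$ over finite ordered models. Adding finitely many first-order operations cannot make
the language complete.

\begin{Cor}\label{cor:ops}
Extend the language of~\cite{VV12} by finitely many first-order definable operations on binary
relations. Then, for some $\ell$, the extended language does not express $\Com_\ell$ over the
finite models with any given background.
\end{Cor}
\begin{proof}
By Remark~\ref{rem:fo}, the new operations are defined by binary labels of a single $\G_k$, with
names standing for their arguments. The set $\G_k$ is closed under substituting its binary
labels for names. So the extended language translates to $\G_k$, and we take $\ell=k+1$.
\end{proof}

The separation persists for undirected graphs. Thus, while $\G_2$ detects cliques of each fixed
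size without any order, it cannot detect dominating sets of size $3$ even with one.

\begin{Cor}\label{cor:dom}
Let $k\ge2$. Over the finite models with any given background in which $r$ is symmetric and
irreflexive, $\G_k$ expresses neither $\Com_{k+1}$ nor the existence of a dominating set of size
at most $k+1$.
\end{Cor}
\begin{proof}
Let $\ell=k+1$. Given an $n\times n$ matrix $X$, take $\ell$ copies $W_1,\dots,W_\ell$ of the set
of rows and one copy of the set of columns. Join each copy of row $a$ to column $b$ iff
$(a,b)\in X$. For each $i\in[\ell]$, add $\ell+1$ \emph{helpers} of index $i$, each joined to
every other vertex outside $W_i$.

A set of at most $\ell$ vertices that misses some $W_i$ has a helper of index $i$ as a common
neighbor. Any other such set has one vertex in each $W_i$, and its common neighbors are the
columns common to the corresponding rows. So the graph has $\Com_\ell$ iff $X$ does. It has
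$O(n)$ vertices, and each adjacency is a constant or an entry of $X$. A label of $\G_k$ would
thus give networks of size $O(n^k)$, contradicting Theorem~\ref{thm:gates} as before.

Finally, a set is dominating for $\overline r\sqcap\mathbb D$ iff it has no common
$r$-neighbor. So a label for the second property would yield one for the first.
\end{proof}

On words, with the order as the only built-in relation, three variables suffice for first-order
sentences~\cite{IK89}. With suitable built-in relations, the hierarchy is strict even when the
input is a single set.

\begin{Cor}\label{cor:word}
Let $k\ge2$ and $d=\lceil n^{1/(2k)}\rceil$. Consider the models with universe $[n]\times[d]$, for
$n\ge1$, with any background containing the relations $\mathrm{row}$ (same row) and
$\mathrm{col}$ (same column), and with one further relation $\mathrm{mark}=\{(e,e):e\in X\}$, where
$X$ is an arbitrary subset of the universe. Over these models, the property ``the matrix $X$ has
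$\Com_{k+1}$'' is expressible in $\G_{k+1}$, but not in $\G_k$.
\end{Cor}
\begin{proof}
In the label given for Theorem~\ref{thm:hier}, replace $r$ by
$\mathrm{row};\mathrm{mark};\mathrm{col}$. A label of $\G_k$ would give networks of size
$O((nd)^k)=O(n^{k+1/2})$, whereas Theorem~\ref{thm:gates} requires $n^{k+1}/(\log n)^{O(1)}$.
\end{proof}

\subsection{Inclusions into positive slices}\label{sub:class}

Call a slice $\SlT=\langle N,A:x_1\dots x_m\rangle$ \emph{positive} iff its arcs are labeled by
relation names, none built-in, and its distinguished nodes are pairwise distinct. We call
these nodes \emph{ports}. Take distinct new names $p_1,\dots,p_m$, again not built-in, and let
\[
\Bx=\langle\{x_1,\dots,x_m\},\ \{p_i/x_ix_i:i\in[m]\}:x_1\dots x_m\rangle .
\]
The inclusion $\Bx\sqsubseteq\SlT$ states that a product of $m$ sets lies within the relation
of $\SlT$.

\begin{Exmpl}\label{ex:core}
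Let $\SlT$ have ports $x_1,x_2,x_3$ and arcs $r/x_1y$, $r/x_2y$, $r/x_3y$. Here, a single hidden
node $y$ is attached to three ports. If we add the arcs $r/x_1x_3$, $r/x_2x_3$ and $r/x_3x_3$,
then $y$ becomes redundant, as it can be mapped to $x_3$. The inclusion $\Bx\sqsubseteq\SlT$ then
splits into three conditions, each complementing only $r$.
\end{Exmpl}

So redundant nodes should be removed first. A \emph{morphism} is a map of nodes that preserves
arcs. A \emph{core} of $\SlT$ is a subslice with the same ports, and with as few nodes and arcs
as possible, to which $\SlT$ has a morphism fixing the ports. A core denotes the same relation as
$\SlT$. By minimality, each of its endomorphisms fixing the ports is an automorphism, and so the
core is unique up to isomorphism (cf.~\cite{CM77}).

A \emph{component} of the core is a connected component of its non-port nodes, with the
directions of arcs ignored. Let $\spn(\SlT)$ be the largest number of ports joined by arcs to a
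single component, or $0$ if there is no component.\footnote{This is the strict, or dominating,
star size used in counting answers to conjunctive queries~\cite{CM15,DRW19}. The use of a model
that projects onto the core, in the proof below, is also standard in that area.} The two slices
of Example~\ref{ex:core} have spans $3$ and $0$.

\begin{Thrm}[Classification]\label{thm:class}
For a positive slice $\SlT$ and $k\ge2$, the following are equivalent.
\begin{enumerate}
\item $\spn(\SlT)\le k$.
\item $\Bx\sqsubseteq\SlT$ is expressible in $\G_k$ over all models.
\item $\Bx\sqsubseteq\SlT$ is expressible in $\G_k$ over the finite models with some background.
\end{enumerate}
\end{Thrm}
\begin{proof}
We may assume that $\SlT$ is its own core.

$(1\Rightarrow2)$ For a component $H$, let $\vec u_H$ list the ports joined to $H$. Let $\SlT_H$
be the slice formed by $H$, these ports and the arcs touching $H$, with distinguished list
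$\vec u_H$. An assignment to the ports extends to one satisfying $\SlT$ iff it satisfies the arcs
of $\SlT$ between ports and all the arcs $\SlT_H/\vec u_H$. For each one of these arcs $K/\vec u$,
form the $0$-ary slice with the nodes and arcs of $\Bx$ and the further arc
$\overline K/\vec u$. The graph consisting of these slices is in $\G_k$ and expresses the
inclusion.

$(2\Rightarrow3)$ Use the empty background.

$(3\Rightarrow1)$ Suppose that a component $H$ is joined to exactly $\ell>k$ ports, say
$x_1,\dots,x_\ell$. Given an $n\times n$ matrix $X$, define a model $\gM_X$. Its elements are the
pairs $(v,a)$ with $v\in N$, where $a\in[n]$ if $v\in H\cup\{x_1,\dots,x_\ell\}$, and $a=1$
otherwise. The name $p_i$ denotes the identity on the elements $(x_i,a)$. A name $r$ of $\SlT$
relates $(u,a)$ to $(v,b)$ iff $r/uv\in A$ and the following conditions hold:
\begin{itemize}
\item if $u,v\in H$, then $a=b$;
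\item if $u$ is a port and $v\in H$, then $(a,b)\in X$;
\item if $u\in H$ and $v$ is a port, then $(b,a)\in X$.
\end{itemize}
Built-in names follow the background, and all remaining names are empty.

The tuples in the relation of $\Bx$ are those of the form $((x_1,a_1),\dots,(x_m,a_m))$. We claim
that such a tuple is in the relation of $\SlT$ iff rows $a_1,\dots,a_\ell$ have a common column.
If $b$ is a common column, send each $v\in H$ to $(v,b)$ and each other non-port node $v$ to
$(v,1)$; this satisfies all arcs.

Conversely, let $\gamma$ satisfy the arcs of $\SlT$, with $\gamma(x_i)=(x_i,a_i)$. The first
coordinate of $\gamma$ is an endomorphism $\sigma$ of $\SlT$ fixing the ports, hence an
automorphism. So $\gamma'=\gamma\circ\sigma^{-1}$ also satisfies the arcs, agrees with $\gamma$ on
the ports, and has the form $\gamma'(v)=(v,b_v)$. As $H$ is connected, $b_v$ has a constant value
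$b$ on $H$. Each $x_i$ with $i\le\ell$ is joined to $H$, so $(a_i,b)\in X$. This proves the claim.

Thus $\Bx\sqsubseteq\SlT$ holds in $\gM_X$ iff $X$ has $\Com_\ell$. The universe of $\gM_X$ does not
depend on $X$ and has at most $|N|n$ elements. Each of its facts is a constant or an entry of $X$.
By assertion~3 and Lemma~\ref{lem:trans}, there are fixed $w$ and $h$ such that $\Com_\ell$ has
$w$-networks of depth at most $h$ and size $O(n^k)$. This contradicts Theorem~\ref{thm:gates}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have seen that larger slices, deeper nesting and built-in relations, even taken together,
cannot make up for one unit of arity over finite models. We close by placing this among earlier
results.

Operations on binary relations defined by finite patterns, and their comparison with first-order
operations, go back at least to J\'onsson~\cite{Jon91} and Venema~\cite{Ven91}; we claim no novelty
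for the separation over unrestricted models. The languages $\G_k$ are $k$-ary analogues of the
unary negation fragment of ten Cate and Segoufin~\cite{tCS13}. Over finite ordered models, the
closest results concern the number of variables. Rossman's bound~\cite{Ros08}, with an argument
of Immerman~\cite{Ros10}, shows that the variable hierarchy is strict, and He~\cite{He15} gives a
game-theoretic treatment of the exact number of variables needed for cliques. Their separating
properties built from cliques lie in $\G_2$. Theorem~\ref{thm:hier} gives a sentence with $k+2$
variables that cannot be rewritten in $\G_k$ with any number of variables.

The negation of $\Com_\ell$ is the $\ell$-orthogonal vectors problem. Choudhury, Limaye,
Sreenivasaiah and Srinivasan~\cite{CLSS26} prove that it needs constant-depth circuits of size
$n^{\ell-\varepsilon}$, by a reduction from Amano's bound for hypercliques~\cite{Ama10}.
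Chukhin~\cite{Chu26} obtains such a bound in polylogarithmic dimension and applies it to
dominating sets. These bounds count every gate of an ordinary circuit, which corresponds to the
case $w=1$ of Theorem~\ref{thm:gates}. What is new here is that the exponent remains $\ell$ for
every fixed $w$, with the tests left uncounted. A reduction from hypercliques cannot give this,
since one gate detects a hyperclique of fixed size once $w$ is large enough.

The method has several debts. Bounding the sensitivity of constant-depth circuits by switching
is due to Linial, Mansour and Nisan~\cite{LMN93} and Boppana~\cite{Bop97}, and
Lemma~\ref{lem:few} is a higher-order estimate of that kind. Examining the sensitivity of every
gate to a local change of a random structure is Rossman's strategy~\cite{Ros08}. Uezato and
Nakamura~\cite{UN26} prove succinctness bounds for relational terms by modifying the arrows at one
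point and counting the modifications that each composition can notice; their reference models
make every relation depend only on the color of a pair, which an order would prevent. The step
that handles slices of arbitrary size is Lemma~\ref{lem:prop}, which controls all the tests of a
gate through a single first witness.

Our built-in relations are fixed before the input relations are chosen. We do not know whether
$\Com_3$ can be defined over finite models by finitely many inclusions of~\cite{VV12} with
auxiliary names whose relations are quantified existentially, and so may depend on $r$.

\end{document}
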